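# Asymptotically Tight Bounds on Sums of Repair Subspaces for Linear MSR Codes with Polynomial Sub-Packetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a node is spanned by several repair subspaces of a linear minimum storage regenerating (MSR) code. The code has $k$ systematic nodes, $r$ parity nodes and sub-packetization $l$, and each systematic node is repaired optimally from all other nodes. Fix an integer $a\ge1$ and $\eta>0$, and let $r\to\infty$ with $r^a\ll l\le r^{a+1-\eta}$ and $k/r\to\kappa\in(0,a)$. First, we show that $(1-\theta)k$ repair subspaces leave unspanned, on average, at most a fraction $\mathbb E\,\theta^N+o(1)$ of a node, where $N$ is the number of busy servers in an $M/M/a$ queue with load $\kappa$. Second, we construct optimal-access codes over large fields that attain this value. Finally, we deduce the asymptotic secrecy capacity in this range when repairs of systematic nodes are observed. We also deduce that the worst-case partition size $\lambda$, which Huang, Parampalli and Xian bound by about $r\ln l$, is $(a+o(1))r$, and that the longest systematic-length is $(a+o(1))r$ as well.

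## 1 INTRODUCTION

A distributed storage system protects a file by spreading an encoding of it over many nodes. When a node fails, its replacement downloads data from the survivors. Regenerating codes [3] minimize this download. The way in which the downloads for different failures overlap affects both how long such a code can be and how much its repairs reveal to an observer.

### 1.1 Minimum Storage Regenerating Codes

We consider linear MDS codes with $k$ systematic nodes and $r\ge2$ parity nodes, each storing $l$ symbols. Such a code is a *systematic-repair MSR code* if each systematic node can be rebuilt from $l/r$ linear combinations sent by each other node. The combinations sent for node $i$ span its *repair subspace* $S_i\subseteq\mathbb F^l$. In this introduction $S_i$ does not depend on the helper. Lemma 1 reduces the general case to this one.

Codes with $k=(r+1)\log_rl$ are known when $l$ is a power of $r$ [7]. Polynomial sub-packetization therefore suffices when $k/r$ is bounded, and several constructions address this regime [14, 15].

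### 1.2 Existing Bounds on Sums of Repair Subspaces

For $F\subseteq[1,k]$, put
$$c(F)=l-\dim\sum_{i\in F}S_i .$$
Goparaju et al. [4, 5] prove that
$$c(F)\le(1-1/r)^{|F|}\,l.\tag{1}$$
This controls the secrecy capacity, because $c(F)$ symbols of a helper remain hidden from an observer of the repairs of $F$. The resulting secrecy bound is attained by codes whose sub-packetization is exponential in $k$ [4, 9, 10, 11].

Huang, Parampalli and Xian [1, 2] bring $l$ into the estimate. With $t=\lceil r^2/l\rceil$, they show that any $t$ repair subspaces are independent and that
$$c(F)\le(1-t/r)(1-1/r)^{|F|-t}\,l\qquad(|F|\ge t).\tag{2}$$
In [1] they use (2) to estimate the *partition size* $\lambda$, the number of repair subspaces that is certain to span $\mathbb F^l$. For $t<r$ they obtain
$$\lambda\le t+1+\Big\lfloor\log_{\frac r{r-1}}\tfrac{(r-t)l}{r}\Big\rfloor ,\qquad k\le2\lambda\log_rl .$$
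They also ask when the repair subspaces of a longest code barely span, or fail to span, the whole space.

Alrabiah and Guruswami [8] later proved $k=O(r\log l)$, and Ihringer [13] treated small cases with $l=2r$. Sharper bounds on $k$ are known for optimal-access codes [6, 12].

When $l/r\to\infty$ and $|F|\sim xr$, both (1) and (2) give the fraction $e^{-x}$, regardless of the size of $l$. We determine the correct fraction.

### 1.3 Our Contribution

Fix an integer $a\ge1$ and $0<\eta<1$. Our main range is
$$r\to\infty,\qquad r\mid l,\qquad l/r^a\to\infty,\qquad l\le r^{a+1-\eta}.\tag{R}$$
It contains $l=r^{\gamma+o(1)}$ for every non-integer $\gamma>1$, with $a=\lfloor\gamma\rfloor$. For $0<\kappa<a$, define
$$G_{a,\kappa}(z)=\sum_{s=0}^a\pi_sz^s,\qquad
\pi_s=\frac1Z\,\frac{\kappa^s}{s!}\quad(s<a),\qquad
\pi_a=\frac1Z\,\frac{\kappa^a}{(a-1)!\,(a-\kappa)},\tag{3}$$
where $Z$ is chosen so that $G_{a,\kappa}(1)=1$. This is the law of the number of busy servers in Erlang's $M/M/a$ queue. No queueing theory is needed below.

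First, suppose that $k/r\to\kappa\in(0,a)$ and $m/k\to1-\theta$. We prove that the average of $c(F)/l$ over the $m$-sets $F$ is at most $G_{a,\kappa}(\theta)+o(1)$, over any field (Theorem 1).

Second, throughout (R) we construct optimal-access codes over large fields that attain this value for every $m$-set (Theorem 2). Among optimal-access codes with helper-independent repair and $l<r^{a+1}$, our basic code is exactly optimal for every $r>ae^a$ (Theorem 3).

Finally, we obtain in (R) the asymptotic values of $\lambda$, of the longest systematic-length $k_{\max}$, and of the secrecy capacity (Theorems 4 and 5). To first order, all these quantities depend on $l$ only through $\lfloor\log_rl\rfloor$. In particular, for $r\ll l\le r^{2-\eta}$, any $m\le r$ repair subspaces are independent up to $o(l)$ dimensions. Formula (2) guarantees independence only for $m\le t=o(r)$.

**Table 1.** Bounds in the range (R). The middle column is the largest limiting value of $c(F)/l$ for $|F|\sim xr$, where $0<x<a$.

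| Citation | Unspanned fraction | Partition size and length |
|---|---|---|
| Goparaju et al. [4, 5] | $\le e^{-x}$ | $\lambda\lesssim r\ln l$ |
| Huang et al. [1, 2] | $\le e^{-x}$ | $\lambda\lesssim r\ln l$, $\ k\le2\lambda\log_rl$ |
| Alrabiah and Guruswami [8] | | $k=O(r\log l)$ |
| This paper, $a=1$ | $=1-x$ | $\lambda\sim k_{\max}\sim r$ |
| This paper, $a=2$ | $=\frac{2-x}{2+x}$ | $\lambda\sim k_{\max}\sim2r$ |
| This paper, $a=3$ | $=\frac{6-2x}{6+4x+x^2}$ | $\lambda\sim k_{\max}\sim3r$ |
| This paper, any fixed $a$ | $=G_{a,x}(0)$ | $\lambda\sim k_{\max}\sim ar$ |

**Example 1.** Let $k=r=16$, and let eight repairs be observed. By (1), at most a fraction $0.597$ of a helper stays hidden, and [4] attains this with $l=16^{16}$. A scalar code hides $0.5$. Our basic code with $a=2$ has $l=736$ and hides $424/736\approx0.576$.

### 1.4 Organization

Section 2 fixes the model and attaches a distribution of slopes to the repair subspaces. Section 3 proves the upper bound, gives the construction and derives the consequences. Section 4 concludes, and the Appendix proves an inequality about real random variables.

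## 2 PRELIMINARIES

### 2.1 System Setting

The systematic nodes store column vectors $W_1,\dots,W_k\in\mathbb F^l$. Parity node $u\in[1,r]$ stores $W_{k+u}=\sum_jC_{u,j}W_j$. The code is MDS exactly when every square block submatrix of $(C_{u,j})$ is invertible.

To repair node $i\in[1,k]$, each node $\nu\ne i$ sends $S_{i,\nu}W_\nu$, where $S_{i,\nu}$ is an $\frac lr\times l$ matrix. We identify this matrix with its row space in $V=\mathbb F^l$, so matrices act on $V$ from the right. The code has *independent repair subspaces* if $S_{i,\nu}=S_i$ for all $\nu$. It has *optimal access* if its repair subspaces are spanned by standard basis vectors.

### 2.2 Interference Alignment

Optimal repair of node $i$ is equivalent to the following conditions [1, 6, 7]:
$$S_{i,j}=S_{i,k+u}C_{u,j}\quad(j\in[1,k]\setminus\{i\},\ u\in[1,r]),\qquad\bigoplus_{u=1}^rS_{i,k+u}C_{u,i}=V.\tag{4}$$

Following [8], an *$(l,r)$-family of size $k$* consists of subspaces $S_1,\dots,S_k\subseteq V$ of dimension $l/r$ for which there are invertible matrices $A_{u,i}$, with $A_{1,i}$ the identity, such that
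$$S_jA_{u,i}=S_j\quad(j\ne i),\qquad\bigoplus_{u=1}^rS_iA_{u,i}=V.\tag{5}$$
Every subfamily of a family is a family. We write $h_m$ for the average of $c(F)/l$ over all $m$-subsets $F\subseteq[1,k]$.

For a code with independent repair subspaces, the $S_i$ form a family with $A_{u,i}=C_{u,i}C_{1,i}^{-1}$. The general case is covered by the reduction of [6].

**Lemma 1.** *In any linear systematic-repair MSR code, for each $j\in[1,k]$, the subspaces $S_{i,j}$ with $i\in[1,k]\setminus\{j\}$ form an $(l,r)$-family of size $k-1$.*

*Proof.* Put $A_{u,i}=C_{u,j}^{-1}C_{u,i}C_{1,i}^{-1}C_{1,j}$ and apply (4). ∎

Condition (5) has the following immediate consequence:
$$\text{if }UA_{u,i}\subseteq U\text{ for all }u,\quad\text{then}\quad r\dim(U\cap S_i)\le\dim U.\tag{6}$$

### 2.3 Slopes of Repair Subspaces

We use the Harder–Narasimhan filtration of a system of subspaces (see, e.g., [17]), and prove the properties that we need.

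Fix a family. For $I\subseteq[1,k]$ and a subspace $U$, let
$$\deg_IU=\sum_{i\in I}\dim(U\cap S_i),\qquad\deg U=\deg_{[1,k]}U .$$
This function is supermodular:
$$\deg_I(U+U')+\deg_I(U\cap U')\ge\deg_IU+\deg_IU'.$$
Let $X\subseteq V$ be a subspace and $s$ a real number. By supermodularity, the subspaces $U\subseteq X$ that maximize $\deg_IU-s\dim U$ are closed under intersection. Denote the smallest one by $X(I,s)$, and put $V(s)=V([1,k],s)$.

**Lemma 2.** *If $s\le s'$, then $X(I,s')\subseteq X(I,s)$. If $i\in I$, then*
$$X(I,s+1)\subseteq X(I\setminus\{i\},s)\subseteq X(I,s).$$

*Proof.* Suppose that $f$ is supermodular and $g-f$ is nondecreasing under inclusion. Let $P$ be the smallest maximizer of $f$, and let $Q$ maximize $g$. Then
$$f(P)-f(P\cap Q)\le f(P+Q)-f(Q)\le g(P+Q)-g(Q)\le0 .$$
Thus $P\cap Q$ maximizes $f$, and $P\subseteq Q$. The three inclusions are the cases in which $g-f$ equals $(s'-s)\dim U$, $\dim U-\dim(U\cap S_i)$ and $\dim(U\cap S_i)$, respectively. ∎

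The function $s\mapsto\max_U(\deg U-s\dim U)$ is convex and piecewise linear, with right derivative $-\dim V(s)$. Let $\mu_1>\dots>\mu_g\ge0$ be its breakpoints. The subspaces $V(s)$ form a chain
$$0=U_0\subset U_1\subset\dots\subset U_g=V,$$
and both $U_{j-1}$ and $U_j$ are maximizers at $s=\mu_j$. Hence
$$\deg U_j-\deg U_{j-1}=\mu_j(\dim U_j-\dim U_{j-1}).$$

The *slope* of the family is the random variable $M$ that equals $\mu_j$ with probability $(\dim U_j-\dim U_{j-1})/l$. It satisfies
$$\Pr(M>s)=\frac{\dim V(s)}l,\qquad\mathbb E[M\mathbf 1_{M>s}]=\frac{\deg V(s)}l,\qquad\mathbb EM=\frac kr.\tag{7}$$

No $\mu_j$ lies in $(0,1)$. Indeed, replacing $U$ by $U+S_i$ raises the degree by at least as much as the dimension. So for $0\le s<1$ every maximizer contains every $S_i$, and $V(s)=\sum_iS_i$.

**Remark 1.** For coordinate subspaces, $M$ is the number of repairs that read a uniformly random coordinate. In general $M$ need not be an integer.

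**Lemma 3.** *For every real $s$, we have $\mathbb E[M\mathbf 1_{M>s}]\le\frac kr\Pr(M>s-1)$.*

*Proof.* Let $U=V([1,k]\setminus\{i\},s-1)$. The matrices $A_{u,i}$ preserve the function whose smallest maximizer is $U$, so they preserve $U$. By Lemma 2, $V(s)\subseteq U\subseteq V(s-1)$. Hence (6) gives
$$r\dim(V(s)\cap S_i)\le\dim V(s-1).$$
Sum over $i$ and use (7). ∎

**Lemma 4.** *For $0\le m\le k$, we have $h_m\le\mathbb E\,(1-m/k)^M$, where $0^0=1$.*

*Proof.* Draw the elements $i_1,\dots,i_m$ of $F$ uniformly without replacement. For a fixed $j$, put
$$Y_t=U_{j-1}+\sum_{\tau\le t}(U_j\cap S_{i_\tau}),\qquad Q_t=\dim U_j-\dim Y_t .$$
Since $U_j$ is a maximizer at $\mu_j$,
$$\sum_i\big(\dim(U_j\cap S_i)-\dim(Y_t\cap S_i)\big)\ge\mu_jQ_t .$$
The $i$-th term is the decrease in $Q_t$ caused by drawing $i$ next. It vanishes for the indices already drawn. If $\mu_j\ge1$, Bernoulli's inequality gives
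$$\mathbb E[Q_{t+1}\mid i_1,\dots,i_t]\le\Big(1-\frac{\mu_j}{k-t}\Big)Q_t\le\Big(1-\frac1{k-t}\Big)^{\mu_j}Q_t .$$
The product telescopes, so $\mathbb EQ_m\le(1-m/k)^{\mu_j}Q_0$. This also holds when $\mu_j=0$. Finally, $c(F)$ is at most the sum of the numbers $Q_m$ over all $j$. ∎

## 3 TIGHT BOUNDS ON SUMS OF REPAIR SUBSPACES

We begin with the upper bound, which holds for every family. We then construct matching codes and apply both results to the partition size and to secrecy.

### 3.1 An Erlang Upper Bound

**Theorem 1.** *Fix an integer $a\ge1$ and $0<\eta<1$. Consider $(l,r)$-families of size $k$, over arbitrary fields, with $r\to\infty$, $l\le r^{a+1-\eta}$ and $k/r\to\kappa\in(0,\infty)$. Then $\kappa\le a$. If $\kappa<a$ and $m/k\to1-\theta$ with $\theta\in[0,1]$, then*
$$\limsup h_m\le G_{a,\kappa}(\theta).$$

#### 3.1.1 Estimation of the slope

The main step is to show that $M\le a+o(1)$ with probability $1-o(1)$. For a subspace $X$, write $X_i=X\cap S_i$. Say that a set $J\subseteq[1,k]$ *cuts* $X$ if $\sum_{i\notin J}X_i\ne X$.

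We prove two opposing statements. A small random set rarely cuts the part of $V$ with slope above $a+\varepsilon$. On the other hand, it almost always cuts any fixed subspace of dimension comparable to $l$.

**Lemma 5.** *Let $\varepsilon>0$ and $X=V(a+\varepsilon)$. Let $J$ be a uniformly random $v$-subset of $[1,k]$, where $v\le k/2$. Then*
$$\Pr(J\text{ cuts }X)\le b\,l\,(2bv/k)^{a+1},$$
*where $b$ depends only on $a$ and $\varepsilon$.*

*Proof.* Put $\sigma=\varepsilon/(a+1)$ and $s_j=j+(j+1)\sigma$ for $0\le j\le a+1$. Thus $s_a=a+\varepsilon$. Put $b=s_{a+1}/\sigma$. For $s\ge0$, define
$$D_I(s)=\max_{U\subseteq X}\big\{s\dim(X/U)-(\deg_IX-\deg_IU)\big\}.$$
The maximum is attained at $X(I,s)$, and $0\le D_I(s)\le sl$. The value does not decrease when $s$ grows or $I$ shrinks.

Since $X$ is a maximizer at $s_a$, we have $D_{[1,k]}(s_j)=0$ for $j\le a$. If $J$ cuts $X$, the choice $U=\sum_{i\notin J}X_i$ gives $D_{[1,k]\setminus J}(s_0)\ge\sigma$.

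Fix $I$ and $j\le a$, and let $Y=X(I,s_j+1)$. For $i\in I$, the subspace $X(I\setminus\{i\},s_j)$ contains $Y$ by Lemma 2. Evaluating at this subspace gives
$$D_{I\setminus\{i\}}(s_j)\le D_I(s_j)+\dim X_i-\dim(Y\cap S_i).$$
Summing over $i\in I$, we get
$$\sum_{i\in I}\big(D_{I\setminus\{i\}}(s_j)-D_I(s_j)\big)\le\deg_IX-\deg_IY\le(s_j+1)\dim(X/Y)\le b\,D_I(s_{j+1}).\tag{8}$$
The second inequality says that $D_I(s_j+1)\ge0$. For the third, evaluate $D_I(s_{j+1})$ at $Y$. Since $s_{j+1}=s_j+1+\sigma$, this gives $D_I(s_{j+1})\ge\sigma\dim(X/Y)$.

Now remove the elements of $J$ one at a time, in random order. At least $k/2$ indices remain at each step. By (8) and monotonicity, the final set $I=[1,k]\setminus J$ satisfies
$$\mathbb ED_I(s_j)\le\frac{2bv}k\,\mathbb ED_I(s_{j+1})\qquad(0\le j\le a).$$
Therefore $\sigma\Pr(J\text{ cuts }X)\le(2bv/k)^{a+1}s_{a+1}l$. ∎

The next proof counts linear maps that respect the repair subspaces, an idea taken from [1, 5, 8]. We count them modulo an arbitrary subspace of bounded dimension. This is what makes a random choice of indices effective.

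**Lemma 6.** *Fix $\gamma,\delta>0$, $K\ge1$, $0<\xi<1$ and an integer $p>2\gamma/\xi$. Consider families with $r\to\infty$, $l\le r^\gamma$ and $r/K\le k\le Kr$, together with subspaces $X$ of dimension at least $\delta l$. Then a uniformly random set $J$ of size $p\lceil r^\xi\rceil$ cuts $X$ with probability $1-o(1)$.*

*Proof.* Let $H_I$ be the space of linear maps $\varphi:X\to V$ with $\varphi(X_i)\subseteq S_i$ for all $i\in I$. For subspaces $Y\subseteq X$ and $N\subseteq V$, let $\rho_I(Y,N)$ be the dimension of the image of $H_I$ in $\operatorname{Hom}(Y,V/N)$. For real $d>0$, put
$$\rho_I(Y;d)=\min_{\dim N\le d}\rho_I(Y,N).$$
This number is at most $l^2$, and it does not decrease when $I$ shrinks or $d$ decreases. The inclusion map shows that $\rho_I(X;d)\ge1$ for $d<\dim X$.

**Step 1: removing one index.** We claim that, for $i\in I$,
$$\rho_{I\setminus\{i\}}(X;d)\ge\rho_I(X;d)+\frac{r-1}2\,\rho_I\Big(X_i;\frac{2d}{r-1}\Big).\tag{9}$$

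Fix $N$ with $\dim N\le d$. Put $L_0=0$ and
$$L_u=S_iA_{1,i}\oplus\dots\oplus S_iA_{u,i},\qquad N_u=\{y\in S_i:\ yA_{u,i}\in N+L_{u-1}\}.$$
Then $N_u\cong(N\cap L_u)/(N\cap L_{u-1})$, so $\sum_u\dim N_u=\dim N$.

Choose a set $\mathcal B_1\subseteq H_I$ of $\rho_I(X,N)$ maps that are independent in $\operatorname{Hom}(X,V/N)$. For each $u\ge2$, choose a set $\mathcal B_u\subseteq H_I$ of $\rho_I(X_i,N_u)$ maps that are independent in $\operatorname{Hom}(X_i,V/N_u)$. By (5), the maps
$$x\mapsto\varphi(x)A_{u,i}\qquad(u\in[1,r],\ \varphi\in\mathcal B_u)$$
belong to $H_{I\setminus\{i\}}$.

These maps are independent in $\operatorname{Hom}(X,V/N)$. To see this, suppose that $\sum_u\varphi_u(x)A_{u,i}\in N$ for all $x\in X$, where $\varphi_u\in\operatorname{span}\mathcal B_u$. Take the largest $u$ with $\varphi_u\ne0$. The case $u=1$ contradicts the choice of $\mathcal B_1$. If $u\ge2$, then for $x\in X_i$ the earlier terms lie in $L_{u-1}$. Hence $\varphi_u(X_i)\subseteq N_u$, which contradicts the choice of $\mathcal B_u$.

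At least half of the indices $u\in[2,r]$ have $\dim N_u\le2d/(r-1)$. This proves (9).

**Step 2: many indices are useful.** Suppose that $X=\sum_{i\in I}X_i$ and $R=\rho_I(X;d)>0$. Call $i\in I$ *useful* if
$$\rho_I\big(X_i;d/(2k)\big)\ge R/k .$$
We claim that more than $dr/(2l)$ indices are useful.

Suppose not. For useful $i$, put $P_i=S_i$, so that $\rho_I(X_i,P_i)=0$. For every other $i\in I$, choose $P_i$ with $\dim P_i\le d/(2k)$ and $\rho_I(X_i,P_i)<R/k$. Then $N=\sum_{i\in I}P_i$ has dimension at most $d$. Since the $X_i$ span $X$,
$$\rho_I(X,N)\le\sum_{i\in I}\rho_I(X_i,P_i)<R,$$
which contradicts the definition of $R$.

**Step 3: iteration.** Draw $J$ in $p$ rounds of $q=\lceil r^\xi\rceil$ indices. Let $I_t$ be the set that remains after $t$ rounds. Put
$$\delta_t=\frac{\delta}{2(8K)^t},\qquad d_t=\delta_tl,\qquad R_t=\rho_{I_t}(X;d_t)\ge1 .$$
Note that $2d_{t+1}/(r-1)\le d_t/(2k)$.

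Condition on $I_t$, and suppose that the $X_i$ with $i\in I_t$ still span $X$. By Step 2 with $d=d_t$, at least a fraction $\delta_t/(2K)$ of $I_t$ is useful. The number of useful indices drawn in the next round is hypergeometric, so its variance is at most its mean. By Chebyshev's inequality, it is at least $\delta_tq/(4K)$ with probability $1-O(1/q)$.

In that event, apply (9) with $d=d_{t+1}$ to these indices in turn. By monotonicity, each one contributes at least $(r-1)R_t/(2k)$. Hence
$$R_{t+1}\ge\frac{\delta_tq}{16K^2}\,R_t .$$

So, with probability $1-O(1/q)$, either $J$ cuts $X$ or $R_p=\Omega(r^{p\xi})$. The second alternative contradicts $R_p\le l^2\le r^{2\gamma}$ for large $r$. ∎

**Lemma 7.** *Under the hypotheses of Theorem 1, $\Pr(M>a+\varepsilon)\to0$ for every $\varepsilon>0$.*

*Proof.* Otherwise, along a subsequence, $X=V(a+\varepsilon)$ has dimension at least $\delta l$ for some fixed $\delta>0$. Apply Lemma 6 with $\gamma=a+1$ and $\xi=\eta/(2a+2)$. The random set $J$ cuts $X$ with probability $1-o(1)$. By Lemma 5, the same probability is
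$$O\big(r^{a+1-\eta}\,r^{(\xi-1)(a+1)}\big)=O(r^{-\eta/2}),$$
which is a contradiction. ∎

#### 3.1.2 Proof of Theorem 1

We need the following comparison, which is proved in the Appendix.

**Lemma 8.** *Let $M$ be a random variable with values in $[0,a]$ and mean $\kappa\in(0,a)$. Suppose that $\mathbb E[M\mathbf 1_{M>s}]\le\kappa\Pr(M>s-1)$ for all real $s$. Then $\mathbb E\,\theta^M\le G_{a,\kappa}(\theta)$ for $0<\theta\le1$.*

*Proof of Theorem 1.* By Lemma 3 and Markov's inequality,
$$\mathbb E[M\mathbf 1_{M>s}]\le\frac{(k/r)^2}{s-1}\qquad(s>1).$$
The slopes of our families are therefore uniformly integrable. Every subsequence has a further subsequence along which they converge in distribution to some $M_\infty$ with mean $\kappa$. Lemma 7 gives $0\le M_\infty\le a$, so $\kappa\le a$.

The inequality of Lemma 3 passes to the limit whenever neither $s$ nor $s-1$ is an atom of $M_\infty$. By right-continuity, it then holds for all $s$.

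Let $\kappa<a$. The case $\theta=1$ is trivial. For $\theta<\theta'\le1$, Lemmas 4 and 8 give, along the subsequence,
$$\limsup h_m\le\mathbb E\,(\theta')^{M_\infty}\le G_{a,\kappa}(\theta').$$
Let $\theta'$ decrease to $\theta$. ∎

**Remark 2.** Equality in Lemma 3 for all $s$ characterizes the Poisson law, as in the Stein–Chen method [18]. That law corresponds to (1). The sub-packetization enters only through the cap in Lemma 7. In Lemma 5, any fixed excess of the slope over $a$ yields the whole exponent $a+1$. This is the source of the integer part $\lfloor\log_rl\rfloor$.

### 3.2 A Matching Construction

A *layout* consists of the following data.

- A set $\Omega$ of $l$ rows, each row $x$ carrying a label $T(x)\subseteq[1,k]$. We write $\Omega_i=\{x:i\in T(x)\}$.
- For each $i\in[1,k]$, a map $f_i:\Omega\setminus\Omega_i\to\Omega_i$ under which every row of $\Omega_i$ has exactly $r-1$ preimages, and such that $T(f_i(y))\subseteq T(y)\cup\{i\}$ for all $y$.

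In particular, $|\Omega_i|=l/r$.

**Lemma 9.** *Over every sufficiently large field, a layout gives a systematic-repair MSR code with independent repair subspaces $S_i=\langle\mathbf e_x:x\in\Omega_i\rangle$. For this code, $c(F)$ is the number of rows whose label is disjoint from $F$.*

*Proof.* For $x\in\Omega_i$, list $f_i^{-1}(x)$ as $y_2(x),\dots,y_r(x)$. Let $A_{1,i}$ be the identity. For $u\ge2$, define
$$\mathbf e_xA_{u,i}=\begin{cases}\mathbf e_x+\mathbf e_{y_u(x)},&x\in\Omega_i,\\ \mathbf e_x,&x\notin\Omega_i.\end{cases}$$
These matrices have determinant $1$. If $j\ne i$ and $x\in\Omega_i\cap\Omega_j$, then $y_u(x)\in\Omega_j$, so $A_{u,i}$ preserves $S_j$. The sum $\sum_uS_iA_{u,i}$ contains every basis vector. Thus (5) holds.

To obtain the MDS property, we rescale as in [7]. Put $C_{u,i}=z_{u,i}A_{u,i}$. The determinant of each square block submatrix is a nonzero polynomial in the $z_{u,i}$: setting the variables on its block diagonal to $1$ and the others to $0$ gives the value $1$. Over a large field we can make all these determinants nonzero at once. Then the code is MDS and satisfies (4). The formula for $c(F)$ is immediate. ∎

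**The basic layout.** Let $1\le a\le k\le ar$. For each $s\le a$, take $w_s$ rows for every label of size $s$, where
$$w_s=(ar-k)(r-1)^{a-1-s}\quad(s<a),\qquad w_a=a.\tag{10}$$
Name the $a$ rows with a label $T$ of size $a$ by the pairs $(T,j)$ with $j\in T$. To define $f_i$, consider each set $T\subseteq[1,k]\setminus\{i\}$ with $|T|=s\le a-1$.

1. If $s\le a-2$, distribute the $w_s=(r-1)w_{s+1}$ rows labelled $T$ evenly among the rows labelled $T\cup\{i\}$.
2. If $s=a-1$, take the $ar-k$ rows labelled $T$ and the $k-a$ rows $(T\cup\{j\},j)$ with $j\notin T\cup\{i\}$. There are $a(r-1)$ such rows in all. Distribute them evenly among the $a$ rows labelled $T\cup\{i\}$.

Every row outside $\Omega_i$ is used exactly once, and the condition on labels holds. We obtain a layout with
$$l_0=\sum_{s=0}^a\binom ksw_s\le ae^{k/r}r^a,\qquad c(F)=\sum_{s=0}^a\binom{k-|F|}sw_s.\tag{11}$$

**Theorem 2.** *Fix $a\ge1$. Let $r\to\infty$, $r\mid l$, $l/r^a\to\infty$ and $k/r\to\kappa\in(0,a)$. For all large $r$, over every sufficiently large field, there is an optimal-access systematic-repair MSR code with these parameters and independent repair subspaces, for which $c(F)$ depends only on $|F|$ and*
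$$c(F)/l\to G_{a,\kappa}(\theta)\qquad\text{whenever }|F|/k\to1-\theta .$$

*Proof.* Let $m/k\to1-\theta$. Then $\binom{k-m}sw_s/r^a$ tends to $(a-\kappa)(\kappa\theta)^s/s!$ for $s<a$, and to $(\kappa\theta)^a/(a-1)!$ for $s=a$. Comparing with (3), we see that the basic layout has the required limit. Moreover, $l_0$ and $w_0$ both have order $r^a$.

To reach the prescribed $l$, we show how to enlarge a layout by exactly $r$ rows. Add one row with label $\{j\}$ for each $j\in[1,k]$. Then delete $k-r$ rows with empty label if $k\ge r$, or add $r-k$ such rows if $k<r$.

Consider the map $f_i$. A row labelled $\{i\}$ may receive any row outside $\Omega_i$, and the new row with this label has $r-1$ free places.

- If $k\ge r$, each deleted row frees one more place at a row labelled $\{i\}$. This gives $k-1$ free places for the $k-1$ new rows outside $\Omega_i$.
- If $k<r$, there are exactly $r-1$ new rows outside $\Omega_i$, and they fill the $r-1$ places.

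So the result is again a layout, provided that there were enough empty labels to delete.

Write $l=ql_0+br$ with integers $q$ and $0\le b<l_0/r$. Then $q\to\infty$. Take $q$ disjoint copies of the basic layout and enlarge their union $b$ times. This adds or deletes $O(r^a)$ rows in total, whereas $qw_0\gg r^a$ empty labels are available. Each $c(F)$ changes by $O(r^a)=o(l)$, and it still depends only on $|F|$. Now apply Lemma 9. ∎

**Remark 3.** Rows indexed by small subsets, with multiplicities that are powers of $r-1$, also appear in cascade codes [16]. When $k=ar$, only the top level of (10) remains, and it resembles the exterior powers in [14]. The factor $ar-k$ in (10) balances the top level against the lower ones, so that each repair reads exactly $l/r$ rows.

### 3.3 An Exact Bound for Optimal Access

For coordinate subspaces, no limit is needed.

**Theorem 3.** *Let $1\le a\le k\le ar$. Every $(l,r)$-family of $k$ coordinate subspaces with $l<r^{a+1}$ satisfies*
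$$h_m\le\frac1{l_0}\sum_{s=0}^a\binom{k-m}sw_s\qquad(0\le m\le k).$$
*The basic layout attains equality for all $m$. It satisfies $l_0<r^{a+1}$ whenever $r>ae^a$.*

*Proof.* The last two assertions follow from (11).

Label coordinate $x$ by $T(x)=\{i:\mathbf e_x\in S_i\}$. By (6), an intersection of $s$ members of the family has dimension at most $l/r^s$, as in [6]. Hence every label has size at most $a$. Let $p_s$ be the fraction of coordinates whose label has size $s$, and let $p_s^*$ be the same fraction for the basic layout. Both distributions have mean $k/r$.

Fix $1\le j\le a-1$. The span of the $\mathbf e_x$ with $|T(x)\setminus\{i\}|\ge j$ is a sum of intersections of members other than $S_i$. It is therefore invariant under the $A_{u,i}$. Apply (6) and sum over $i$ to get
$$r\sum_{s>j}sp_s\le(k-j)\sum_{s\ge j}p_s+j\sum_{s>j}p_s.\tag{12}$$
For $p^*$ this is an equality, because in the basic layout $y$ satisfies the condition $|T(y)\setminus\{i\}|\ge j$ if and only if $f_i(y)$ does.

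Put $\Phi_j=\sum_s\max(s-j,0)\,(p_s-p_s^*)$. Then $\Phi_0=\Phi_a=0$. Subtracting the equality for $p^*$ from (12) gives
$$r\Phi_j+(r-1)j(\Phi_j-\Phi_{j+1})+(k-j)(\Phi_j-\Phi_{j-1})\le0 .$$
This is impossible at a positive maximum of $\Phi$, so $\Phi_j\le0$ for all $j$.

Finally, $h_m=\sum_sp_s\phi(s)$, where $\phi(s)=\binom{k-s}m/\binom km$ is a convex sequence. Therefore
$$\sum_s(p_s-p_s^*)\phi(s)=\sum_{j=1}^{a-1}\Phi_j\big(\phi(j-1)-2\phi(j)+\phi(j+1)\big)\le0.\qquad∎$$

### 3.4 Final Explicit Results

#### 3.4.1 Partition size

Let $\lambda(l,r)$ be the least integer such that, in every code with parameters $l,r$ and independent repair subspaces, every set of that many repair subspaces spans $V$. Let $k_{\max}(l,r)$ be the longest systematic-length of any linear systematic-repair MSR code with these parameters. The field is unrestricted in both definitions.

**Theorem 4.** *The following statements hold in the range (R).*

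1. *Let $m/r\to x\in(0,a)$. Over all codes with independent repair subspaces, the least dimension of a sum of $m$ repair subspaces is $(1-G_{a,x}(0)+o(1))\,l$.*
2. *$\lambda(l,r)=(a+o(1))r$ and $k_{\max}(l,r)=(a+o(1))r$.*

*Proof.* Any $m$ repair subspaces form a family of size $m$. So the first statement follows from Theorems 1 and 2 with $k=m$ and $\theta=0$.

Suppose that $k_{\max}\ge(a+2\varepsilon)r$ infinitely often, for some $\varepsilon>0$. By Lemma 1, there are then families of size $\lfloor(a+\varepsilon)r\rfloor$, contrary to Theorem 1. Also, $\lambda(l,r)\le k_{\max}+1$.

Conversely, for every $\kappa\in(0,a)$ we have $G_{a,\kappa}(0)>0$. Theorem 2 therefore gives codes of systematic-length $\lfloor\kappa r\rfloor$ whose repair subspaces, all taken together, do not span $V$. Hence $\lambda(l,r)>\lfloor\kappa r\rfloor$ and $k_{\max}\ge\lfloor\kappa r\rfloor$ for large $r$. ∎

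**Remark 4.** In (R), the estimate of $\lambda$ in [1] is too large by a factor of order $\log r$, and Theorem 4 gives the correct leading term. When $r^a\mid l$, the lower bound on $k_{\max}$ already follows from [7].

#### 3.4.2 Secrecy capacity

We use the eavesdropper model of [4], which adapts that of [20]. A file is encoded, together with random keys, into $W_1,\dots,W_k$. The eavesdropper sees everything downloaded during the repairs of a set $F$ of $m$ systematic nodes. It also sees the contents of a set $E$ of $m'$ other nodes, where $m+m'<k$. Its view must be independent of the file for every such $E$ and $F$.

Let $B^{(s)}$ be the largest size of such a file, measured in field symbols. The maximum is over all fields and all linear systematic-repair MSR codes with parameters $k,r,l$. Repair subspaces may depend on the helper.

**Theorem 5.** *In the range (R), let $k/r\to\kappa\in(0,a)$, $m/k\to1-\theta$ and $m+m'<k$. Then*
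$$B^{(s)}=\big(G_{a,\kappa}(\theta)+o(1)\big)\,(k-m-m')\,l .$$

*Proof.* Take disjoint $E,F\subseteq[1,k]$. The view determines $W_j$ for $j\in E\cup F$, and it contains $S_{i,j}W_j$ for $i\in F$ and $j\notin F$. The file is independent of the view and is determined by $W_1,\dots,W_k$. Hence, as in [4], its size is at most
$$\sum_{j\in[1,k]\setminus(E\cup F)}\Big(l-\dim\sum_{i\in F}S_{i,j}\Big).$$
Average this over all $E$ and $F$. Conditional on $j\notin E\cup F$, the set $F$ is a uniform $m$-subset of $[1,k]\setminus\{j\}$. Lemma 1 and Theorem 1 now give the upper bound.

For the lower bound, take the code of Theorem 2. Let $S_F$ be a basis matrix of $\sum_{i\in F}S_i$, and let $c=c(F)$. Consider the symbols
$$W_i\quad(i\in F),\qquad S_FW_j\quad(j\in[1,k]\setminus F).$$
They determine $S_FW_\nu$ for every node $\nu$, because $C_{u,j}$ preserves $\sum_{i\in F}S_i$ for $j\notin F$. In particular, they determine all the observed downloads. Each node of $E$ adds at most $c$ independent symbols. Thus every possible view is a linear function of $W=(W_1,\dots,W_k)$ of rank at most
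$$ml+(k-m)(l-c)+m'c=kl-(k-m-m')c .$$

There are finitely many views. Over a large field, there is therefore a matrix $P$ with $(k-m-m')c$ independent rows whose row space meets the row space of each view trivially. Choose $W$ uniformly subject to $PW$ being the file, as in coset coding [19]. Every view is then independent of the file. ∎

**Remark 5.** The capacity with unrestricted $l$ [4] corresponds to the factor $e^{-\kappa(1-\theta)}$. From (3) one checks that
$$G'_{a,\kappa}(z)-\kappa G_{a,\kappa}(z)=\kappa\pi_az^{a-1}(1-z).\tag{13}$$
Integrating gives
$$e^{-\kappa(1-\theta)}-G_{a,\kappa}(\theta)=\kappa\pi_a\int_\theta^1e^{\kappa(\theta-z)}z^{a-1}(1-z)\,dz .$$
For $\theta<1$, the right side is positive and at most $\kappa\pi_a/(a(a+1))$. So when a constant fraction of the systematic repairs is observed, polynomial sub-packetization always loses a constant fraction of the capacity. For fixed $\kappa$, this loss decreases factorially with $a$.

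### 3.5 Further Discussions

Theorem 4 shows that, in (R), the repair subspaces can fail to span $V$ at systematic-length $(1-o(1))k_{\max}$. This addresses the two questions of [1] to first order. It does not decide them for codes of length exactly $k_{\max}$. Two further questions remain.

**Question 1.** *What is the limiting value of $\max h_m$ when $l/r^a$ tends to a constant?*

Our upper bound applies in this window. The basic layout attains it at $l=l_0=\Theta(r^a)$, but we do not know the transition at smaller constants.

**Question 2.** *Can the Erlang bound be attained in (R) by codes that also repair their parity nodes optimally?*

The upper bound in Theorem 5 holds for such codes. Our construction repairs only the systematic nodes optimally.

## 4 CONCLUSION

For linear systematic-repair MSR codes with $r\to\infty$ and $r^a\ll l\le r^{a+1-\eta}$, we have determined to first order how small the sums of repair subspaces can be. The extremal behaviour is described by the $M/M/a$ queue, and it is attained by optimal-access codes over large fields. In this range, it gives the secrecy capacity for $k/r\to\kappa\in(0,a)$. It also shows that both the partition size and the longest systematic-length are $(a+o(1))r$.

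## 5 APPENDIX

*Proof of Lemma 8.* Put $g(z)=\mathbb Ez^M$ for $z>0$, and let
$$\psi(s)=\Pr(M>s)-\kappa^{-1}\,\mathbb E[M\mathbf 1_{M>s+1}] .$$
By hypothesis, $\psi\ge0$.

Let $M^*$ have the size-biased law $\Pr(M^*>s)=\kappa^{-1}\mathbb E[M\mathbf 1_{M>s}]$. Then $g'(z)/\kappa=\mathbb Ez^{M^*-1}$. Every random variable $Y$ with values in $[-1,a]$ satisfies
$$\mathbb Ez^Y=z^{-1}+\ln z\int_{-1}^az^s\Pr(Y>s)\,ds .$$
Applying this to $M$ and to $M^*-1$ gives
$$g(z)-\frac{g'(z)}\kappa=\ln z\int_{-1}^az^s\psi(s)\,ds .$$
By (13), the same identity holds for $G_{a,\kappa}$, with $\psi$ replaced by $\pi_a\mathbf 1_{[a-1,a)}$. Define
$$\omega=\psi-\pi_a\mathbf 1_{[a-1,a)},\qquad R(z)=\int_{-1}^az^s\omega(s)\,ds,\qquad\Delta(z)=e^{-\kappa z}\big(g(z)-G_{a,\kappa}(z)\big).$$
Then
$$\Delta'(z)=-\kappa e^{-\kappa z}(\ln z)\,R(z).\tag{14}$$

On $[-1,a-1)$ we have $\omega\ge0$. On $[a-1,a)$ we have $\omega(s)=\Pr(M>s)-\pi_a$, because $M\le a$, and this is nonincreasing. Hence there is an $s_0\in[a-1,a]$ such that $\omega\ge0$ to the left of $s_0$ and $\omega\le0$ to its right. It follows that
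$$z^{-s_0}R(z)=\int_{-1}^az^{s-s_0}\omega(s)\,ds$$
is nonincreasing for $z>0$.

We have $\Delta(1)=0$. Also, $\Delta(z)\to0$ as $z\to\infty$, because $g$ and $G_{a,\kappa}$ are at most $z^a$ for $z\ge1$. By Rolle's theorem and (14), $R(z_0)=0$ for some $z_0>1$. Therefore $R\ge0$ on $(0,1]$, and (14) gives $\Delta'\ge0$ there. Thus $\Delta(\theta)\le\Delta(1)=0$ for $0<\theta\le1$. ∎
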